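# A SPITZER FORMULA FOR THE ENTROPY OF A CHANGE-POINT

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each change-point contributes to a log Bayes factor the logarithm of a two-sided sum of likelihood ratios. For normal data, Zhang and Siegmund (2012) approximated the mean of this term by its Brownian limit. The mean is the entropy of the change-point given the data, and we ask how it depends on the distributions before and after the change. For independent observations, a uniform prior and any two known distributions, we show that the expected difference between posterior entropy and subentropy is an explicit sum of Spitzer's type, at every sample size. A second identity then determines the entropy to within 0.09, and exactly for locally equivalent Lévy processes on the whole line. For weak changes in long sequences, the Hellinger distance fixes the entropy up to an interval of length about 0.23, whose lower end is the Brownian value. We also identify the linear term in the entropy rate of a finite hidden Markov chain with rare transitions and distinct emission distributions.

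**Key words and phrases:** Bayes factor, change-point, fluctuation theory, Hellinger distance, hidden Markov model, subentropy.

## 1. Introduction

Long sequences of measurements, such as DNA copy number profiles, often contain many abrupt changes in distribution. Even when a change is clearly present its position is uncertain, and a Bayes factor adds the likelihood over all plausible positions. This produces terms of constant order for each change-point. The usual Bayes information criterion (BIC) drops them. Zhang and Siegmund (2012) observed that they accumulate when change-points are numerous, and kept them.

To describe these terms, let $y_t$, $-\infty<t<\infty$, be independent, with density $p$ for $t\le0$ and $q$ for $t\ge1$. The likelihood ratio of a change at $t$ against the true change at 0 is given by $Z_0=1$ and

$$Z_t=\prod_{s=1}^{t}\frac{p(y_s)}{q(y_s)}\quad(t>0),\qquad Z_t=\prod_{s=t+1}^{0}\frac{q(y_s)}{p(y_s)}\quad(t<0).$$

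The two terms have means $\mathrm E\log\max_t Z_t$ and

$$H=\mathrm E\log\Sigma,\qquad \Sigma=\sum_{t=-\infty}^{\infty}Z_t. \tag{1.1}$$

The first involves maxima of random walks, which classical fluctuation theory describes (Spitzer (1956), Hinkley (1970)). For the second, when standard normal observations shift in mean by $\delta$, Zhang and Siegmund use

$$H\approx\kappa_2-\log\delta^2,\qquad \kappa_2=\mathrm E\log\int_{-\infty}^{\infty}e^{W_t-|t|/2}\,dt=1+\gamma+\log2. \tag{1.2}$$

Here $W$ is two-sided Brownian motion and $\gamma$ is Euler's constant. The evaluation depends on a special fact: each half of the integral is the reciprocal of an exponential variable (Pollak and Siegmund (1985)). Their simulations found (1.2) much more accurate than the Brownian approximation for the maximum.

What should replace $\delta^2$ and $\kappa_2$ when the data are counts, or binary, or consist of several sequences of different kinds? How special is the Brownian constant?

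It turns out that $H$ has a fluctuation formula of its own. Let $S_k=-\log Z_k$, and put $g_k=\mathrm E[S_k/(e^{S_k}-1)]$ for $k\ge1$. We prove that, for any two distinct distributions,

$$H=\sum_{k=1}^{\infty}\frac{g_k}{k}+\frac{1+g_1}{2}-\gamma+R,\qquad |R|\le0.09. \tag{1.3}$$

If $\epsilon=1-\int\sqrt{pq}$ is the squared Hellinger distance, then $R=O(\epsilon^2\log(2/\epsilon))$ uniformly in $p$ and $q$. As $\epsilon\to0$, the possible limits of $H+\log(8\epsilon)$ are exactly the points of

$$[\kappa_2,\ \kappa_2+\log4-2\gamma]=[2.270\ldots,\ 2.502\ldots]. \tag{1.4}$$

Thus $8\epsilon$ takes the place of $\delta^2$, and the Brownian constant is the smallest one possible.

Several lines of earlier work are related. Rigaill, Lebarbier, and Robin (2012) compute the posterior entropy of a segmentation from given data and use it for model selection. Siegmund and Yakir (2000) connect $\mathrm E[\max_t Z_t/\Sigma]$ with renewal theory. For Lévy processes, Patie and Savov (2018) express the Mellin transform of a one-sided exponential integral through Wiener–Hopf factors; our formula needs no factorization. The closest result in method is the identity of Chaumont, Hobson, and Yor (2001) for the mean reciprocal of an exponential integral along a Lévy bridge. Our (3.4) is a discrete form of it. We know of no earlier evaluation of $H$ apart from the Brownian case and degenerate cases with an explicit posterior.

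For hidden Markov chains with transition probabilities of order $\eta$, Peres and Quas (2011) determined the entropy rate up to a term of order $\eta$, improving on Nair, Ordentlich, and Weissman (2005). We identify the coefficient of that term.

Section 2 fixes notation, and Section 3 proves two exact identities that lead to (1.3). Section 4 gives (1.4) and treats normal data and continuous time. Section 5 concerns multiple sequences and many change-points. Section 6 is a discussion, and the Appendix completes the proofs.

**Remarks.** (i) The distributions on both sides of a change are taken to be known. We study the location term itself, not the effect of estimating segment parameters.

(ii) In discrete time the exact formula is for entropy minus subentropy. The formula for $H$ alone has the remainder shown in (1.3).

## 2. Notation

Logarithms are natural. The distributions $P\ne Q$ have densities $p,q$, which may vanish. An integral written without a differential is over the sample space.

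In a sample of size $T$, let $\tau$ be uniform on $\{0,\ldots,T\}$. Given $\tau$, the observations are independent, with $y_t\sim P$ for $t\le\tau$ and $y_t\sim Q$ for $t>\tau$. The likelihood vector $\mathbf z$ and the posterior $\mathbf r$ have entries

$$z_t=\prod_{s\le t}p(y_s)\prod_{s>t}q(y_s),\qquad r_t=\frac{z_t}{z_0+\cdots+z_T}.$$

If $G$ is homogeneous of degree one, then

$$(T+1)\,\mathrm E\,G(\mathbf r)=\int G(\mathbf z). \tag{2.1}$$

Write $\mathrm{ent}(\mathbf r)=-\sum r_t\log r_t$ and $H_T=\mathrm E\,\mathrm{ent}(\mathbf r)$. By monotone convergence,

$$H_T=-\mathrm E\log r_\tau=\frac1{T+1}\sum_{s=0}^{T}\mathrm E\log\sum_{t=-s}^{T-s}Z_t\ \longrightarrow\ H=H(P,Q). \tag{2.2}$$

Let $\xi_0,\xi_1,\ldots$ be independent standard exponential variables, and let $\mathrm E_\xi$ denote expectation over them alone. For a probability vector $\mathbf r$, put $X=\sum r_t\xi_t$ and

$$\Delta(\mathbf r)=\mathrm E_\xi[X\log X],\qquad K(\mathbf r)=\mathrm E_\xi[(X-1)\log X].$$

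The quantity $\mathrm{sub}(\mathbf r)=1-\gamma-\Delta(\mathbf r)$ is the *subentropy* of Jozsa, Robb, and Wootters (1994). Since $\mathrm E[\xi_0\log\xi_0]=1-\gamma$, Jensen's inequality places it in $[0,1-\gamma]$.

Let $g(a,b)=ab\log(a/b)/(a-b)$, with $g(a,a)=a$ and $g=0$ when $ab=0$. The coefficients in (1.3) are

$$g_k=\int g\Big(\prod_{t=1}^kp(y_t),\ \prod_{t=1}^kq(y_t)\Big).$$

For real $u$ define

$$\varphi(u)=\int p^{1/2+\mathrm iu}q^{1/2-\mathrm iu},\qquad \rho=\varphi(0)=1-\epsilon,\qquad w(u)=\frac{\pi}{2\cosh^2\pi u}.$$

The logistic density $w$ has variance $1/12$ and characteristic function $(x/2)/\sinh(x/2)$. Since $g(a,b)=\sqrt{ab}\,(x/2)/\sinh(x/2)$ with $x=\log(a/b)$,

$$0\le g_k=\int_{-\infty}^{\infty}\varphi(u)^kw(u)\,du\le\rho^k. \tag{2.3}$$

## 3. Analysis of a Single Change-Point

**Proposition 1.** For all $P$, $Q$ and $T\ge1$,

$$\mathrm E[\mathrm{ent}(\mathbf r)-\mathrm{sub}(\mathbf r)]=\sum_{k=1}^{T}\Big(1-\frac{k}{T+1}\Big)\frac{g_k}{k}, \tag{3.1}$$

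$$\mathrm E\,K(\mathbf r)=1-\frac{T}{T+1}\,g_1. \tag{3.2}$$

**Remark.** The left sides involve the whole likelihood ratio path, while the right sides involve only its one-dimensional distributions. The same is true of the formula $\sum_k\mathrm ES_k^+/k$ for the expected maximum of a random walk (Kac (1954), Spitzer (1956)).

*Proof of (3.1).* For a nonnegative vector $\mathbf z$, put $X=\sum z_t\xi_t$ and

$$G(\mathbf z)=\mathrm E_\xi\Big[X\log X-\sum_tz_t\xi_t\log(z_t\xi_t)\Big].$$

This is homogeneous of degree one, and it equals $\mathrm{ent}-\mathrm{sub}$ on probability vectors. For numbers $x_t\ge0$ with sum $x$, integration by parts and Frullani's integral give

$$x\log x-\sum_tx_t\log x_t=\int_0^\infty\Big\{e^{-\lambda x}-1+\sum_t(1-e^{-\lambda x_t})\Big\}\frac{d\lambda}{\lambda^2},$$

with a nonnegative integrand. Take $x_t=z_t\xi_t$ and write $a_t=(1+\lambda z_t)^{-1}$. The expectation of the expression in braces is

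$$\prod_ta_t-1+\sum_t(1-a_t)=\sum_{s<t}(1-a_s)\,a_{s+1}\cdots a_{t-1}\,(1-a_t).$$

The equality holds because both sides give the expected number of pairs of successive successes in independent trials with failure probabilities $a_t$. Since $1-a_t=\lambda z_ta_t$, we obtain

$$G(\mathbf z)=\sum_{s<t}\Psi(z_s,\ldots,z_t),\qquad \Psi(z_0,\ldots,z_k)=\int_0^\infty\frac{z_0z_k\,d\lambda}{\prod_{l=0}^k(1+\lambda z_l)}. \tag{3.3}$$

The function $\Psi$ is also homogeneous of degree one. Hence in $\int\Psi(z_s,\ldots,z_t)$ the observations outside $(s,t]$ integrate out. What remains is $\int\Psi(z_0,\ldots,z_k)$ for a sample of size $k=t-s$. For such a sample we claim that

$$\sum_{\text{cyclic shifts of }(y_1,\ldots,y_k)}\Psi(z_0,\ldots,z_k)=g(z_0,z_k). \tag{3.4}$$

The shifts leave $z_0$ and $z_k$ unchanged, and both sides vanish if $z_0z_k=0$. Otherwise every $z_l$ is positive. Normalize so that $z_0=1$ and write $c=z_k$; by continuity we may assume $c\ne1$. Extend the sequence by $z_{l+k}=cz_l$. The $j$th shift then has likelihood vector $(z_j,\ldots,z_{j+k})/z_j$. With $F_j(\lambda)=\prod_{l=j}^{j+k-1}(1+\lambda z_l)^{-1}$,

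$$F_j(\lambda)-F_{j+1}(\lambda)=\frac{\lambda(c-1)z_j}{\prod_{l=j}^{j+k}(1+\lambda z_l)}.$$

The sum over $0\le j<k$ therefore telescopes. As $F_k(\lambda)=F_0(c\lambda)$, the left side of (3.4) is

$$\frac{c}{c-1}\int_0^\infty\frac{F_0(\lambda)-F_0(c\lambda)}{\lambda}\,d\lambda=\frac{c\log c}{c-1},$$

which proves the claim.

Integrating (3.4) gives $\int\Psi(z_0,\ldots,z_k)=g_k/k$. There are $T+1-k$ pairs with $t-s=k$, so (3.1) follows from (3.3) and (2.1). ∎

*Proof of (3.2).* The homogeneous extension of $K$ is $K(\mathbf z)=\sum_tz_t\mathrm E_\xi[(\xi_t-1)\log X]$. Let $C_t=X^{-1}\sum_{s\le t}z_s\xi_s$ and $C_{-1}=0$. The identity $\mathrm E[(\xi-1)f(\xi)]=\mathrm E[\xi f'(\xi)]$ and summation by parts give

$$K(\mathbf z)=\sum_{t=0}^Tz_t\,\mathrm E_\xi(C_t-C_{t-1})=z_T+\sum_{t=1}^T(z_{t-1}-z_t)\,\mathrm E_\xi C_{t-1}. \tag{3.5}$$

In the $t$th term of the last sum, let $z'_0,\ldots,z'_{T-1}$ be the likelihoods of the sample with $y_t$ removed, and abbreviate $p=p(y_t)$, $q=q(y_t)$. Then $z_s=qz'_s$ for $s<t$, and $z_s=pz'_{s-1}$ for $s\ge t$. The term equals $z'_{t-1}\mathrm E_\xi f(U_t)$, where

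$$f(u)=\frac{(q-p)qu}{qu+p(1-u)},\qquad U_t=\frac{\sum_{s<t}z'_s\xi_s}{\sum_{s<t}z'_s\xi_s+\sum_{s\ge t}z'_{s-1}\xi_s}.$$

Terms with $p=q$ or $z'_{t-1}=0$ are zero. We next show that, for any fixed $\mathbf z'$ and bounded $f$,

$$\sum_{t=1}^Tz'_{t-1}\,\mathrm E_\xi f(U_t)=\Big(\sum_sz'_s\Big)\int_0^1f(u)\,du. \tag{3.6}$$

In $U_t$ the weight $z'_{t-1}$ multiplies both $\xi_{t-1}$ and $\xi_t$. Their sum has density $xe^{-x}$, and the share of $\xi_{t-1}$ in it is independent and uniform. Put $A_s=\sum_{l<s}z'_l\xi_l$. Absorbing the factor $x$ into the integrand shows that the $t$th summand in (3.6) is

$$\mathrm E_\xi\int_{A_{t-1}}^{A_t}f(v/A_T)\,dv.$$

These add up to $\mathrm E_\xi A_T\int_0^1f(u)\,du$, proving (3.6).

Now integrate (3.5), relabelling the observations in each term so that the removed one is always the same variable. We have $\int z_T=1$, $\int\sum_sz'_s=T$, and $\int_0^1f(u)\,du=q-g(p,q)$. Thus $\int K(\mathbf z)=1+T(1-g_1)$, and (2.1) gives (3.2). ∎

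The second identity is useful because $K$ nearly determines the subentropy. Appendix A.1 shows that every finite probability vector satisfies

$$(1-\gamma)K\le\Delta\le0.59\,K,\qquad \Big|\Delta-\frac K2\Big|\le\frac12\sum_tr_t^3. \tag{3.7}$$

**Proposition 2.** Let $L_T$ and $K_T$ be the right sides of (3.1) and (3.2). For all $P\ne Q$ and $T\ge1$,

$$H_T=L_T+1-\gamma-\theta_TK_T\quad\text{for some }\theta_T\in[1-\gamma,\,0.59]. \tag{3.8}$$

For some $\theta$ in the same interval,

$$H=L+1-\gamma-\theta(1-g_1),\qquad L=\sum_{k=1}^\infty\frac{g_k}{k}=-\int_{-\infty}^\infty\log|1-\varphi(u)|\,w(u)\,du. \tag{3.9}$$

The remainder in (1.3) satisfies $|R|\le0.09(1-g_1)$ and, with an absolute constant $C$,

$$|R|\le\tfrac12\,\mathrm E\,\Sigma^{-2}\le C\epsilon^2\log(2/\epsilon). \tag{3.10}$$

*Proof.* By (3.1), $H_T=L_T+1-\gamma-\mathrm E\Delta(\mathbf r)$. Together with (3.2) and (3.7) this gives (3.8). Letting $T\to\infty$ and using (2.2) and (2.3) gives (3.9), so $R=(1/2-\theta)(1-g_1)$.

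Also $R=\lim\mathrm E(K/2-\Delta)$, while $\mathrm E\sum r_t^3=\mathrm Er_\tau^2\to\mathrm E\Sigma^{-2}$ as in (2.2). This proves the first inequality in (3.10). The second is proved in Appendix A.2. ∎

The series is informative for strong changes too. Since the subentropy is nonnegative, $L\le H\le L+(1-\gamma)g_1\le1.43L$.

## 4. Bounds and Examples

### 4.1. The range of the constant

**Proposition 3.** For all $P\ne Q$,

$$\kappa_2-0.8\,\epsilon\ \le\ H+\log(8\epsilon)\ \le\ \kappa_2+\log4-2\gamma-(1-\gamma)\epsilon. \tag{4.1}$$

Every point of the interval (1.4) is the limit of $H+\log(8\epsilon)$ along some family with $\epsilon\to0$.

*Proof.* Let $s=1/2+\mathrm iu$, so that $s(1-s)=1/4+u^2$. For $x>0$, Taylor's formula reads

$$sx+1-s-x^s=s(1-s)\int_1^x(x-v)v^{s-2}\,dv.$$

The modulus of the right side is at most $1+4u^2$ times its value at $u=0$. Put $x=p/q$, multiply by $q$, extend to $pq=0$ by continuity, and integrate. With $|\varphi|\le\rho$, this yields

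$$\epsilon\le|1-\varphi(u)|\le(1+4u^2)\epsilon. \tag{4.2}$$

In particular $\epsilon\le1-g_1\le4\epsilon/3$, by (2.3).

Next, $\log s=\int_0^\infty(e^{-x}-e^{-sx})x^{-1}dx$, and the $w$-average of $e^{-sx}$ is $x/(e^x-1)$. The $w$-average of $\log s$ is therefore $\int_0^\infty\{x^{-1}e^{-x}-(e^x-1)^{-1}\}dx=-\gamma$. Hence

$$\int_{-\infty}^\infty\log(1+4u^2)\,w(u)\,du=\log4-2\gamma. \tag{4.3}$$

Substituting (4.2) and (4.3) in (3.9) gives (4.1).

For sharpness, fix $\alpha\in[0,1]$ and give each observation two independent components. The first is normal with unit variance and squared shift $8\alpha h$. The second is blank with probability $e^{-(1-\alpha)h}$, and otherwise reveals whether the change has occurred. Then $\varphi(u)=\exp\{-h(1+4\alpha u^2)\}$. By (3.9), (4.2) and dominated convergence, as $h\to0$,

$$H+\log(8\epsilon)\to1-\gamma+\log8-\int_{-\infty}^\infty\log(1+4\alpha u^2)\,w(u)\,du.$$

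As $\alpha$ varies, this covers (1.4). ∎

The example also shows why the Kullback–Leibler divergence cannot replace $\delta^2/2$ in (1.2): it is infinite whenever $\alpha<1$.

### 4.2. Normal observations

Write $H(\delta)$ for the entropy when $P=N(0,1)$ and $Q=N(\delta,1)$.

**Corollary.** The difference $H(\delta)-(\kappa_2-\log\delta^2)$ is nonnegative for every $\delta\ne0$, and is $O(\delta^4)$ as $\delta\to0$.

*Proof.* Here $\varphi=e^{-a}$ with $a=\delta^2(1+4u^2)/8$. Uniformly in $a>0$,

$$\log\frac{1-e^{-a}}{a}+\frac{1-e^{-a}}2=O(a^2).$$

So (1.3), (2.3) and (4.3) give $H(\delta)=\kappa_2-\log\delta^2+R+O(\delta^4)$. With $k=\lceil\delta^{-2}\rceil$, convexity gives

$$\mathrm E\Sigma^{-2}\le k^{-3}\sum_{t=0}^{k-1}\mathrm EZ_t^{-2}=k^{-3}\sum_{t=0}^{k-1}e^{3\delta^2t}\le e^3\delta^4,$$

and $R=O(\delta^4)$ by (3.10).

For the sign, take any $k$ and let $T=kn+k-1$. Revealing $\tau$ modulo $k$ lowers its conditional entropy by at most $\log k$, and leaves a change-point problem for $n$ blocks of $k$ observations. Letting $n\to\infty$ gives $H(\delta/\sqrt k)\le\log k+H(\delta)$. Now let $k\to\infty$. ∎

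Thus (1.2) has no error of order $|\delta|$, $\delta^2$ or $|\delta|^3$, in line with the simulations of Zhang and Siegmund.

### 4.3. Continuous time

Suppose the data before and after time 0 come from two different Lévy processes whose laws are equivalent on bounded intervals. Then $\log Z_t$ and $\log Z_{-t}$, $t\ge0$, are independent Lévy processes (Sato (1999), Theorem 33.2). Define $\psi$ by $\mathrm EZ_t^{1/2+\mathrm iu}=e^{-t\psi(u)}$ for $t\ge0$.

**Proposition 4.** Under these assumptions,

$$\mathrm E\log\int_{-\infty}^\infty Z_t\,dt=1-\gamma-\int_{-\infty}^\infty\log|\psi(u)|\,w(u)\,du. \tag{4.4}$$

Adding $\log\{8\psi(0)\}$ to this quantity always gives a point of the interval (1.4).

The proof is in Appendix A.3. For a unit change in Brownian drift, $\psi(u)=(1+4u^2)/8$, and (4.4) recovers $\kappa_2$ without using the distribution of the integral. For a Poisson intensity changing from $a$ to $b$, it applies with

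$$\psi(u)=sa+(1-s)b-a^sb^{1-s},\qquad s=\tfrac12+\mathrm iu.$$

## 5. Analysis of Multiple Sequences and Many Change-Points

### 5.1. A change shared by several sequences

Let a known set $J$ of independent sequences, the carriers, change at the same position. Then $\varphi=\prod_{j\in J}\varphi_j$, and Proposition 2 applies directly. Put $\beta=-\sum_{j\in J}\log\varphi_j(0)$, assumed finite. Since $\beta e^{-\beta/2}\le\epsilon\le\beta$, Proposition 3 gives

$$-0.8\,\beta\ \le\ H-\{\kappa_2-\log(8\beta)\}\ \le\ 0.232+\beta/2. \tag{5.1}$$

For normal carriers $8\beta=\sum_{j\in J}\delta_j^2$, and the expression in braces is the one in the multi-sequence criterion of Zhang and Siegmund. For a weak total change it remains accurate to about 0.23, whatever the number of carriers and their distributions.

### 5.2. Many change-points

Let $\sigma_t$ be a stationary irreducible Markov chain on a finite set, with transition matrix $I+\eta A$. Here $A$ is fixed and $\eta$ is small, so the stationary distribution $\mu$ does not depend on $\eta$. Given the chain, let $y_t\sim P_{\sigma_t}$ independently. Define

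$$B_T=-\log\mathrm P(\sigma_1,\ldots,\sigma_T\mid y_1,\ldots,y_T).$$

This is the logarithm of the total posterior weight of all segmentations relative to the true one. It is the analogue of the term $B(\boldsymbol\tau)$ in equation (3.19) of Zhang and Siegmund (2012).

**Proposition 5.** If the distributions $P_a$ are fixed and distinct, then as $\eta\to0$,

$$\lim_{T\to\infty}\frac{\mathrm EB_T}{T}=\eta\sum_{a\ne b}\mu_aA_{ab}H(P_a,P_b)+o(\eta). \tag{5.2}$$

The proof is in Appendix A.4. When the observations take finitely many values, their entropy rate equals that of the chain, plus $\sum_a\mu_a\,\mathrm{ent}(P_a)$, minus (5.2). Peres and Quas (2011) showed that this last term is $O(\eta)$, and of exact order $\eta$ under an overlap condition on the supports. Propositions 2 and 5 identify its coefficient and evaluate it to within 0.09 per transition.

## 6. Discussion

The location term in a change-point Bayes factor can be computed, up to a small remainder, from the Hellinger transform of one observation. For weak changes it depends on little more than the Hellinger distance, and the Brownian constant is an extreme value.

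This stability does not extend to the other term, $\mathrm E\log\max_tZ_t$. That term is $3/2$ for Brownian motion and 0 in the example of Section 4.1 with $\alpha=0$. The criterion of Zhang and Siegmund contains the difference of the two, so for non-normal data the maximum must still be evaluated by the classical theory.

The bounds (4.1) are sharp as $\epsilon\to0$. We do not claim that they are sharp for fixed $\epsilon$, or that 0.59 is the best constant in (3.7). Both identities in Proposition 1 rest on rearranging independent observations, so dependent data would need another argument.

## Appendix

### A.1. Derivation of (3.7)

Let $c_k=\sum r_t^k$ and $V=X-1>-1$. Then $\mathrm EV=0$, $\mathrm EV^2=c_2$ and $\mathrm EV^3=2c_3$.

*Upper bounds.* By Taylor's formula, for any $\theta$,

$$\Delta-\theta K=\mathrm E\Big[V^2\int_0^1\frac{1-\theta-s}{1+sV}\,ds\Big].$$

Given $b\ge0$, choose $\theta$ so that $\nu(ds)=(1-\theta-s)(1+bs)^{-1}ds$ has total mass zero on $[0,1]$. Its density is first positive and then negative, so increasing functions have nonpositive $\nu$-integral. We have

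$$\frac{1+bs}{1+sV}=1-(V-b)\frac{s}{1+bs}+(V-b)^2\frac{s}{1+bs}\cdot\frac{s}{1+sV},$$

and the last term increases with $s$. Hence

$$\Delta-\theta K\le d_b\,(2c_3-bc_2),\qquad d_b=-\int_0^1\frac{s}{1+bs}\,\nu(ds)\ge0.$$

For $b=2$, the right side is nonpositive and $\theta=3/2-1/\log3<0.59$. For $b=0$, we have $\theta=1/2$ and $d_0=1/12$, so $\Delta-K/2\le c_3/6$.

*Lower bounds.* By Jensen's inequality, $K-\Delta=-\mathrm E\log X$ lies in $(0,\gamma]$. Let $Y$ be gamma distributed with mean one and real shape $k\ge1$. Then $\mathrm E[(Y-1)\log Y]=1/k$, and Binet's formula for the digamma function gives

$$-\mathrm E\log Y=\frac1k\int_0^\infty\chi(x/k)e^{-x}dx,\qquad \chi(x)=\frac1{1-e^{-x}}-\frac1x.$$

The function $\chi$ is positive, increasing, and at most $1/2+x/12$. Thus $-\mathrm E\log Y$ decreases from $\gamma$ to 0 as $k$ increases, and we can choose $k$ so that $\mathrm E\log Y=\mathrm E\log X$. For this choice,

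$$K-\Delta\le\min\Big\{\frac\gamma k,\ \frac1{2k}+\frac1{12k^2}\Big\}. \tag{A.1}$$

Let $\Phi_X$ and $\Phi_Y$ be the Laplace transforms. The derivative of $\log(\Phi_X/\Phi_Y)$ at $\lambda$ is

$$\frac{\lambda}{(1+\lambda/k)^2}\sum_tr_t\Big(r_t-\frac1k\Big)\frac{1+\lambda/k}{1+\lambda r_t}.$$

Each summand is nonincreasing in $\lambda$. Since the transforms agree at 0, their difference $D=\Phi_X-\Phi_Y$ changes sign at most once, from positive to negative. By Frullani's integral, $\int_0^\infty D(\lambda)\lambda^{-1}d\lambda=\mathrm E\log Y-\mathrm E\log X=0$. Because $1/\lambda$ is decreasing and $\mathrm EX=\mathrm EY=1$,

$$\mathrm E[X\log X]-\mathrm E[Y\log Y]=\int_0^\infty D(\lambda)\lambda^{-2}\,d\lambda\ge0.$$

Therefore $K\ge1/k$. Now (A.1) gives $\Delta\ge(1-\gamma)K$ and $K/2-\Delta\le K^2/12$. Finally, $\Delta\le\mathrm E[X(X-1)]=c_2$ and $c_2^2\le c_3$, so

$$\frac{K^2}{12}\le\frac{c_3}{12(1-\gamma)^2}\le\frac{c_3}2.\qquad∎$$

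### A.2. Derivation of (3.10)

For $t\ge0$, $Z_t$ is a nonnegative supermartingale, so $\{(1-\sqrt{Z_t})^+\}^2$ is a submartingale. Doob's inequality gives

$$\mathrm P\Big(\min_{0\le t\le k}Z_t<\tfrac14\Big)\le4\,\mathrm E(1-\sqrt{Z_k})^2\le8(1-\rho^k)\le8k\epsilon.$$

The same bound holds for negative $t$. If $\Sigma\le x$ and $k=\lfloor4x\rfloor$, both events must occur, since $1+k/4>x$. By independence,

$$\mathrm P(\Sigma\le x)\le(32\epsilon x)^2,\qquad x>0. \tag{A.2}$$

Now $\mathrm E\Sigma^{-2}=\int_1^\infty2x^{-3}\mathrm P(\Sigma\le x)\,dx$. Splitting at $x=1/\epsilon$ bounds this by $2048\,\epsilon^2\log(1/\epsilon)+\epsilon^2$. ∎

### A.3. Derivation of Proposition 4

Let $\beta=\psi(0)>0$, $h=1/n$ and $\Sigma_h=h\sum_kZ_{kh}$. Treat each interval of length $h$ as one observation. Then $\varphi=e^{-h\psi}$ and $\epsilon=1-e^{-h\beta}$, and (3.9) gives

$$\mathrm E\log\Sigma_h=1-\gamma-\int_{-\infty}^\infty\log\Big|\frac{1-e^{-h\psi(u)}}h\Big|\,w(u)\,du+O(h).$$

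By (4.2) and dominated convergence, this tends to the right side of (4.4).

For an integer $l\ge0$, the part of $\Sigma_h$ with $l\le kh<l+1$ is $Z_l$ times an independent factor of mean one. Its square root therefore has mean at most $e^{-\beta l}$. The same holds on the negative side, and for the corresponding parts of $\int Z_t\,dt$. So the tails are uniformly negligible and $\mathrm E\Sigma_h^{1/2}$ is bounded. Riemann sums converge on bounded intervals, whence $\Sigma_h\to\int Z_t\,dt$ in probability.

By (A.2), $\mathrm P(\Sigma_h\le x)\le(32\beta x)^2$. Thus $\log\Sigma_h$ is uniformly integrable, which proves (4.4). The last assertion follows from (4.1) as $h\to0$. ∎

### A.4. Derivation of Proposition 5

Write $\mathsf h(\cdot\mid\cdot)$ for conditional entropy and $\mathbf y$ for the doubly infinite sequence of observations. Since $\mathrm EB_T$ is subadditive, the limit $\bar B$ in (5.2) exists. Fix $n$ and put

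$$\Lambda_n=\mathsf h(\sigma_1,\ldots,\sigma_n\mid\sigma_0,\sigma_{n+1},y_1,\ldots,y_n).$$

Apply the chain rule, first revealing every $(n+1)$st state. Given these states, the intervening blocks are independent and each contributes $\Lambda_n$. The revealed states contribute at most the sum of their individual conditional entropies. By martingale convergence, these approach $\mathsf h(\sigma_0\mid\mathbf y)$ away from the ends of the sample. Hence

$$\Lambda_n\le(n+1)\bar B\le\Lambda_n+\mathsf h(\sigma_0\mid\mathbf y). \tag{A.3}$$

We evaluate $\Lambda_n$ by conditioning on $(\sigma_0,\sigma_{n+1})=(a,b)$. If $a=b$, the path is constant except with probability $O(\eta^2)$, and the contribution is $O(\eta^2\log(1/\eta))$. If $a\ne b$, the conditioning event has probability $(n+1)\eta\mu_aA_{ab}+O(\eta^2)$. When $A_{ab}>0$, the conditional law of the path tends to that of a single uniformly placed change from $a$ to $b$. Conditional entropy is continuous in the prior on a finite set, so

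$$\Lambda_n=(n+1)\,\eta\sum_{a\ne b}\mu_aA_{ab}H_n(P_a,P_b)+o(\eta). \tag{A.4}$$

It remains to bound $\mathsf h(\sigma_0\mid\mathbf y)$. For $a\ne b$, let $\rho_{ab}=\int\sqrt{p_ap_b}<1$. Let $\varrho_{ab}$ be the corresponding affinity between the laws of $(y_1,y_2,\ldots)$ given $\sigma_0=a$ and given $\sigma_0=b$. Write both laws as mixtures over $\sigma_1$ and use subadditivity of the square root. Every term in which at least one chain moves is $O(\sqrt\eta)$, so

$$\varrho_{ab}\le\rho_{ab}\,\varrho_{ab}+O(\sqrt\eta).$$

Thus $\varrho_{ab}=O(\sqrt\eta)$. The reversed chain has a transition matrix of the same form, so the same bound holds for the past. Past and future are independent given $\sigma_0$, and the affinity between the two laws of $\mathbf y$ is therefore $O(\eta)$.

Let $v_a=\mathrm P(\sigma_0=a\mid\mathbf y)$. The inequality $\log(1+x)\le\sqrt x$ gives $-v_a\log v_a\le\sum_{b\ne a}\sqrt{v_av_b}$. Moreover $\mathrm E\sqrt{v_av_b}$ is $\sqrt{\mu_a\mu_b}$ times the affinity just bounded. Hence $\mathsf h(\sigma_0\mid\mathbf y)=O(\eta)$.

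Divide (A.3) by $(n+1)\eta$ and use (A.4). Letting $\eta\to0$ and then $n\to\infty$, we obtain (5.2) from (2.2). ∎
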